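# Global minimizers of the penalized likelihood in the matrix normal graphical model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the $l_1$ penalized likelihood estimate of the two precision matrices of a $p\times q$ matrix normal distribution, $p\ge q$, from $n$ observations. The criterion is not convex, and existing rates concern an unspecified local minimizer or a few steps of an algorithm. We analyze the global minimizer, with no side constraint other than a normalization of scale. Under a condition on the degrees of the graphs, it attains the minimax rate, after truncation of large eigenvalues, once $n\ge Cp/q$. It is inconsistent if $n\le(1-\eta)p/q$ and $\log p=o(q)$, so the order of this threshold is exact. For sparse matrices with $s_1$ and $s_2$ nonzero off-diagonal entries, the squared Frobenius errors have orders $(p+s_1\log p)/(nq)$ and $(q+s_2\log q)/(np)$, without truncation, whenever both tend to zero. The global minimizer is then unique, and alternating graphical Lasso steps started at the identity converge to it geometrically.

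*Keywords:* Gaussian graphical model; Global minimizer; $l_1$ penalized likelihood; Matrix normal distribution; Minimax rate

## 1. Introduction

The zeros of a Gaussian precision matrix encode conditional independence. For vector observations they are commonly estimated by the graphical Lasso [5], whose Frobenius rate was obtained by Rothman et al. [11] and Lam and Fan [7]. That criterion is convex, so an analysis near the true parameter also locates its global minimizer. For matrix observations, Allen and Tibshirani [2] and Yin and Li [18] penalized the row and column precision matrices $A$ and $B$ of a matrix normal distribution. The criterion is then only biconvex.

Theorem 3 of Yin and Li [18] states that some local minimizer satisfies
$$\|\hat A-A_0\|_F^2=O_P\{q(p+s_1)\log(pq)/n\},$$
with a symmetric bound for $\hat B$. It requires $n$ to exceed $pq$ by logarithmic factors. Leng and Tang [8] stated the faster rate $(p+s_1)\log p/(nq)$, also for some local minimizer. Sun and Khare [12] identified gaps in both proofs. Under the normalization $|B|=1$, they proved that some local minimizer has
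$$\frac{\|\hat A-A_0\|_F^2}{p}+\frac{\|\hat B-B_0\|_F^2}{q}=O_P\left\{\frac{(p+s_1)\log p+(q+s_2)\log q}{npq}\right\}.$$
When $p,q,s_1,s_2$ have the same order, their conditions require $n\gg p\log p$.

Other results concern particular procedures. Tsiligkaridis et al. [13] bounded the error after a fixed number of alternating steps. Lyu et al. [9] and Xu et al. [17] analyzed iterative methods under conditions on the initial value. Zhou [19] used two separate convex programs, which work even for $n=1$. For the unpenalized likelihood, the global maximizer was analyzed by Franks et al. [4] and by He and Cheng [6], who reached the sample size $n\ge Cp/q$. Those arguments rest on geodesic convexity [16], a property that the $l_1$ penalty lacks.

This paper treats the global minimizer of the penalized criterion. We determine the order of the sample size at which it becomes consistent, give the optimal rate for each factor, and show that the alternating algorithm finds it. For $p\asymp q$ and bounded degrees, a bounded $n$ suffices for the joint rate, and $n\gg\log p$ suffices for all the conclusions. The main difficulty is that the criterion can grow only logarithmically in an outlying eigenvalue, because the other factor can compensate for it. We therefore bound the effect of such eigenvalues on the penalty in terms of their number, regardless of their size.

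Section 2 describes the model and Section 3 the estimate. Section 4 states the theorems, and Section 5 discusses their limits. Proofs are in the Appendix.

## 2. Matrix normal graphical model

We observe
$$Y_k=U^{1/2}Z_kV^{1/2},\qquad k=1,\dots,n,$$
where the $Z_k$ are independent $p\times q$ matrices of independent standard normal variables. Transposing if necessary, we take $p\ge q\ge2$. The supports of $A_0=U^{-1}$ and $B_0=V^{-1}$ define the row and column graphs [18, Proposition 2.1]. Only $B_0\otimes A_0$ is identifiable. Following [12], we fix the scale by the determinant condition $|B_0|=1$.

The matrix $A_0$ has at most $s_1$ nonzero off-diagonal entries, with at most $d_1$ in any row. The numbers $s_2$ and $d_2$ play the same roles for $B_0$.

## 3. $l_1$-penalized likelihood estimation

Write $\|A\|_{\rm off}=\sum_{i\ne j}|a_{ij}|$ and
$$S(B)=\frac1{nq}\sum_kY_kBY_k^T,\qquad T(A)=\frac1{np}\sum_kY_k^TAY_k,\qquad L(A,B)=\frac1p\operatorname{tr}\{AS(B)\}.$$
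We minimize
$$\phi(A,B)=L(A,B)-\frac1p\log|A|-\frac1q\log|B|+\frac\lambda p\|A\|_{\rm off}+\frac\rho q\|B\|_{\rm off}\tag{1}$$
over all positive definite $A,B$ with $|B|=1$. This is criterion (6) of [18] divided by $pq$, with tuning parameters $q\lambda$ and $p\rho$.

Let $\mathrm{gl}_\lambda(S)$ be the minimizer of $\operatorname{tr}(SA)-\log|A|+\lambda\|A\|_{\rm off}$. Put
$$\alpha(B)=\mathrm{gl}_\lambda\{S(B)\},\qquad \beta(T)=\mathrm{gl}_\rho(T)/|\mathrm{gl}_\rho(T)|^{1/q}.$$
When $nq\ge p$, the unique minimizer of $\phi(\cdot,B)$ is $\alpha(B)$. The unique minimizer of $\phi(A,\cdot)$ is $\beta\{T(A)\}$, as one sees by optimizing the scale in the graphical Lasso. This gives the algorithm of [18] with a normalization inside the loop:

1. Set $B^{(0)}=I_q$.
2. Compute $A^{(i+1)}=\alpha(B^{(i)})$.
3. Compute $B^{(i+1)}=\beta\{T(A^{(i+1)})\}$, and return to Step 2.

## 4. Asymptotic theorems

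We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms, and $\|\cdot\|_1$ for the sum of the absolute entries. Limits are taken along any sequence of models with $nq\to\infty$, so $n$ may stay bounded. Put
$$r_1=\frac{p+s_1\log p}{nq},\qquad r_2=\frac{q+s_2\log q}{np},\qquad \delta_n=\frac{r_1}p+\frac{r_2}q.$$
We use the following conditions, in which $C_0$ is a sufficiently large constant depending only on $K$.

**(A)** The eigenvalues of $A_0$ and $B_0$ lie in $[1/K,K]$, for a fixed $K\ge2$.

**(B)** $\lambda=a_1\{\log p/(nq)\}^{1/2}$ and $\rho=a_2\{\log q/(np)\}^{1/2}$, for fixed $a_1,a_2\ge C_0$.

**(C)** At least one of the following holds:

- (C1) $d_1^3\log p=o(nq)$ and $d_2^3\log q=o(np)$;
- (C2) $s_1\log p=o(nq)$, $s_2\log q=o(np)$ and $n\ge p/\sqrt q$.

### 4.1. The global minimizer when $n\ge C_0p/q$

Let $E_1=(nq)^{-1}\sum_kZ_kZ_k^T-I_p$ and $E_2=(np)^{-1}\sum_kZ_k^TZ_k-I_q$. Let $\mathcal E_\gamma$ be the event that $\|E_1\|,\|E_2\|\le\gamma$ and, for all symmetric $X,W$,
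$$\left|\frac1{npq}\sum_k\operatorname{tr}(XZ_kWZ_k^T)-\frac{\operatorname{tr}X}{p}\frac{\operatorname{tr}W}{q}\right|\le\gamma\frac{\|X\|_F\|W\|_F}{\sqrt{pq}}.\tag{2}$$
The first lemma follows from known random matrix bounds.

**Lemma 4.1.** *For every $\gamma\in(0,1)$ there is a constant $C_\gamma$ such that $\Pr(\mathcal E_\gamma)\to1$ if $n\ge C_\gamma p/q$.*

If $A_0^{-1}A$ has eigenvalues $e^{x_1},\dots,e^{x_p}$, define
$$D(A,A_0)=\sum_ih(x_i),\qquad h(x)=\min(x^2,|x|).$$
When $D\le1$, it equals the squared affine-invariant Riemannian distance and is comparable to $\|A-A_0\|_F^2$. Let $A^\wedge$ denote $A$ with its eigenvalues above $2K$ replaced by $2K$.

**Theorem 1** (Rate of convergence). *Assume (A), (B) and $n\ge C_0p/q$. With probability tending to one, (1) has a global minimizer. If (C) holds, then*
$$\frac{D(A,A_0)}p+\frac{D(B,B_0)}q=O_P(\delta_n),\qquad \frac{\|A^\wedge-A_0\|_F^2}p+\frac{\|B^\wedge-B_0\|_F^2}q=O_P(\delta_n),$$
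*uniformly over all pairs with $\phi(A,B)\le\phi(A_0,B_0)$, and in particular over all global minimizers. Without (C), these bounds hold with $\delta_n^{1/2}$ in place of $\delta_n$.*

When the unnormalized errors tend to zero, truncation is unnecessary and the two rates separate.

**Theorem 2** (Uniqueness, separate rates and computation). *Assume (A), (B) and $r_1+r_2\to0$. With probability tending to one, the algorithm of Section 3 converges to a local minimizer $(\hat A,\hat B)$ of (1), and for all $i\ge1$,*
$$\|B^{(i)}-\hat B\|_F\le2^{-i},\qquad\|A^{(i+1)}-\hat A\|_F\le C(p/q)2^{-i},$$
*where $C$ depends only on $K$. Moreover,*
$$\|\hat B-B_0\|_F^2=O_P(r_2),\qquad\|\hat A-A_0\|_F^2=O_P(r_1+pr_2^2/q^2),$$
*and the last bound is $O_P(r_1)$ if $s_2=O(q^2/\log q)$. If (C) also holds, then with probability tending to one $(\hat A,\hat B)$ is the unique global minimizer of (1).*

The growth conditions in Theorem 3 of [18] imply both $r_1+r_2\to0$ and (C2). Throughout that range, with our tuning and normalization, Theorem 2 replaces an unspecified local minimizer by the unique global one. The rates $r_1$ and $r_2$ are smaller than those of [18] by factors of at least $q^2$ and $p^2$.

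Assumption 1 of [12] also implies $r_1+r_2\to0$. Their Assumption 5, which is the source of the requirement $n\gg p\log p$, is not needed. The joint bound of [12] gives at best $\log p/n$ for $\|\hat B-B_0\|_F^2$. For bounded degrees, Theorem 2 gives $(q/p)\log q/n$.

### 4.2. Sharpness of the sample size and of the rates

**Theorem 3** (Inconsistency below the threshold). *Assume (A), (B), $\log p=o(q)$ and $n\le(1-\eta)p/q$ for a fixed $\eta>0$. For every fixed $M$, with probability tending to one, any global minimizer $(A,B)$ of (1) satisfies*
$$D(A,A_0)>Mp,\qquad\|A-A_0\|_F^2>Mp,$$
*and $B\otimes A$ has condition number greater than $M$.*

This failure occurs even when both graphs are empty. It is a property of the criterion, since other estimates remain consistent below the threshold [19].

**Theorem 4** (Minimax lower bound). *Assume (C) and $s_1\le\min(pd_1,p^{2-\eta})$ for a fixed $\eta\in(0,1)$. There is $c>0$ such that*
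$$\liminf\ \inf_{\tilde A}\ \sup\ \Pr(\|\tilde A-A_0\|_F^2\ge cr_1)>0.$$
*The infimum is over all estimators, and the supremum is over the models of Section 2 that satisfy (A). The same holds for $B_0$ and $r_2$ if $s_2\le\min(qd_2,q^{2-\eta})$.*

## 5. Discussion

The global minimizer of (1) needs a sample size of the order of the aspect ratio $p/q$, and sparsity does not lower this order. Above the threshold, sparsity improves the rate for each factor as much as it would if the other factor were known, in the range of Theorem 2.

We have not determined the best constant in the threshold, and $C_0$ depends on $K$. We do not know whether (C) can be removed from the last assertion of Theorem 2. The results do not exclude other stationary points far from the truth, and they do not address support recovery.

## Appendix

Constants $c,C$ depend only on $K$ unless stated otherwise. We use three standard results.

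- *Hanson–Wright* [15, Theorem 6.2.1]. For a standard normal vector $g$,
$$\Pr(|g^TQg-\operatorname{tr}Q|>t)\le2\exp\{-c\min(t^2/\|Q\|_F^2,\ t/\|Q\|)\}.$$
- *Sudakov–Fernique* [1, Theorem 2.2.3]. Of two almost surely bounded Gaussian processes with the same mean function, the one whose increments all have larger variance has the larger expected supremum.
- *Eckart–Young–Mirsky.* If $\operatorname{rank}(X-R)\le k$, the ordered singular values of $X$ satisfy $\sum_{i>k}\sigma_i\le\|R\|_*$ and $\sum_{i>k}\sigma_i^2\le\|R\|_F^2$.

**Proof of Lemma 4.1.** By [15, Theorem 4.6.1], $\|E_1\|,\|E_2\|\le\gamma/2$ with probability at least $1-4e^{-c\gamma^2nq}$. This gives (2), with $\gamma/2$, for the component of $W$ along $I_q$.

For the other component we use Pisier's theorem, in the form given in [4, Supplement, Theorem C.1] and [6, (3.8)]. For $t\ge2$, with probability at least $1-t^{-c(p+q)}$,
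$$\Big\|\sum_kZ_kWZ_k^T\Big\|_F\le Ct^2\sqrt n\,(p+q)\|W\|_F\quad\text{for all traceless }W.$$
Take $t^2=c'\gamma(nq/p)^{1/2}$ with $c'$ small. Then $t\ge2$ for large $C_\gamma$, and the failure probability tends to zero because $t^4p\to\infty$. □

We need some notation and three lemmas for Theorem 1. Given $(A,B)$, put
$$X=\log(U^{1/2}AU^{1/2}),\qquad W=\log(V^{1/2}BV^{1/2}).$$
Denote their orthonormal eigenpairs by $(x_i,u_i)$ and $(y_j,v_j)$. Since $|B|=|B_0|$, we have $\sum_jy_j=0$. With $\varphi(t)=e^t-1-t$, set
$$w_{ij}=\frac1n\sum_k(u_i^TZ_kv_j)^2,\qquad G=\frac1{pq}\sum_{i,j}w_{ij}\varphi(x_i+y_j),\qquad H=\frac{D(A,A_0)}p+\frac{D(B,B_0)}q.$$
Since $L(A,B)=(pq)^{-1}\sum_{i,j} w_{ij}e^{x_i+y_j}$,
$$\begin{aligned}\phi(A,B)-\phi(A_0,B_0)={}&G+\frac{\operatorname{tr}(E_1X)}p+\frac{\operatorname{tr}(E_2W)}q\\&+\frac\lambda p(\|A\|_{\rm off}-\|A_0\|_{\rm off})+\frac\rho q(\|B\|_{\rm off}-\|B_0\|_{\rm off}).\end{aligned}\tag{A.1}$$
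Write $\Delta=A-A_0$, $D=D(A,A_0)$ and
$$R=A_0^{1/2}\Big\{\sum_{|x_i|\le1}(e^{x_i}-1)u_iu_i^T\Big\}A_0^{1/2}.$$
The definitions give
$$\operatorname{rank}(\Delta-R)\le D,\qquad\|R\|_F^2\le CD,\qquad\|X-U^{1/2}RU^{1/2}\|_*\le D.\tag{A.2}$$

The first lemma turns expansion into a global lower bound on $G$. Cheeger-type arguments were used for the unpenalized model in [4].

**Lemma A.1.** *On $\mathcal E_\gamma$ with $\gamma\le1/8$, we have $H\le CG$ for all $(A,B)$.*

**Proof.** Form a bipartite graph with edge weights $w_{ij}/(pq)$. Give each row vertex mass $1/p$ and each column vertex mass $1/q$. The bounds on $E_1,E_2$ show that every weighted degree is between $1-\gamma$ and $1+\gamma$ times the mass of the vertex.

Consider a vertex set with row mass $a$ and column mass $b$, where $a+b\le1$. Applying (2) to projections shows that its boundary has weight at least
$$(1-\gamma)(a+b)-2ab-2\gamma\sqrt{ab}\ge(a+b)/4.$$
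Assign the values $x_i$ and $z_j=-y_j$ to the vertices, and let $m$ be a median with respect to mass. Put $g(t)=\operatorname{sgn}(t)h(t)$. Integrating the boundary inequality over level sets gives
$$H_m:=\frac1p\sum_ih(x_i-m)+\frac1q\sum_jh(z_j-m)\le\frac4{pq}\sum_{i,j}w_{ij}|g(x_i-m)-g(z_j-m)|.$$
We have $|g'(t)|\le2\min(|t|,1)$. Considering $|s-t|\le1$ and $|s-t|>1$ separately, we get
$$|g(s)-g(t)|\le16h(s-t)+\{h(s)+h(t)\}/16.$$
Since $h\le e\varphi$, it follows that $H_m\le64eG+H_m/2$.

Finally, $h$ is within a factor of two of a convex function and $\sum_jz_j=0$. Jensen's inequality therefore gives $h(m)\le2H_m$. The inequality $h(s+t)\le4\{h(s)+h(t)\}$ now yields $H\le CH_m$. □

The next lemma shows that a perturbation of low rank, however large, cannot reduce the penalty by much. The random restriction in its proof, and the decoupling in Lemma A.3, follow a technique of Bourgain and Tzafriri [3].

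**Lemma A.2.** *Let $\Delta,R$ be symmetric with $\operatorname{rank}(\Delta-R)=k$. Then*
$$\|A_0+\Delta\|_{\rm off}-\|A_0\|_{\rm off}\ge\tfrac12\|\Delta\|_{\rm off}-C\sqrt{s_1}\|R\|_F-Cd_1^{3/2}k.$$

**Proof.** We may assume $d_1\ge1$. For an edge $e=\{i_e,j_e\}$ of the row graph, let $a_e,\Delta_e,R_e$ be the corresponding entries of $A_0,\Delta,R$. Since $|a+t|-|a|\ge|t|-2\min(|t|,|a|)$, the left side is at least
$$\|\Delta\|_{\rm off}-4\sum_e\min(|\Delta_e|,|a_e|).\tag{A.3}$$

Take the edges in decreasing order of $|a_e|$, and give each the least color not used by an earlier adjacent edge. This partitions the edges into matchings $\mathcal M_l$, $l\le2d_1$. If $e\in\mathcal M_l$, one of its endpoints has at least $l/2$ entries of modulus at least $|a_e|$ in its row. Rows of $A_0$ have length at most $K$, so $|a_e|\le K\sqrt{2/l}$.

Fix $l$. Keep each edge of $\mathcal M_l$ independently with probability $\theta=1/(16d_1)$, and call the resulting set $J$. Let $\Delta^J=(\Delta_{i_ej_f})_{e,f\in J}$, and define $R^J$ likewise. All entries of $\Delta^J$ are off-diagonal entries of $\Delta$.

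Let $O$ be the off-diagonal part of $\Delta^J$. The diagonal matrix $\Delta^J-O$ differs from $R^J-O$ by a matrix of rank at most $k$. Bound the $k$ terms with largest $|\Delta_e|$ by $|a_e|$, and the rest by Eckart–Young–Mirsky:
$$\sum_{e\in J}\min(|\Delta_e|,|a_e|)\le kK\sqrt{2/l}+\sqrt{|J|}\,\|R^J\|_F+\|O\|_1.$$
Take expectations, apply Cauchy–Schwarz, and divide by $\theta$:
$$\sum_{e\in\mathcal M_l}\min(|\Delta_e|,|a_e|)\le\frac{kK}\theta\sqrt{\frac2l}+|\mathcal M_l|^{1/2}\Big(\sum_{e\in\mathcal M_l}R_e^2+\theta\|R\|_F^2\Big)^{1/2}+\theta\|\Delta\|_{\rm off}.$$
The sum over $l$ is at most $Cd_1^{3/2}k+C\sqrt{s_1}\|R\|_F+\|\Delta\|_{\rm off}/8$. Substitute this into (A.3). □

The score in (A.1) is linear in the matrix logarithm $X$, which need not be sparse. The penalty on $\Delta$ nevertheless controls it.

**Lemma A.3.** *Assume (A), (B) and $N=nq\ge p$. For $\varepsilon\in(0,1)$ there is a random variable $\xi_1\ge0$, with $E\xi_1\le Cp/(\varepsilon N)$, such that for all positive definite $A$,*
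$$|\operatorname{tr}(E_1X)|\le\tfrac14\lambda\|\Delta\|_{\rm off}+C(\varepsilon+\|E_1\|)D+\xi_1.$$

**Proof.** Put $F=U^{1/2}E_1U^{1/2}$. By (A.2), $\operatorname{tr}(E_1X)$ differs from $\operatorname{tr}(FR)$ by at most $\|E_1\|D$. The diagonal of $F$ contributes at most $\varepsilon^{-1}\sum_iF_{ii}^2+C\varepsilon D$ to the latter, and $E\sum_iF_{ii}^2\le Cp/N$.

Let $J$ be a uniformly random subset of $\{1,\dots,p\}$. A subscript $J$ denotes the $J\times J^c$ block, and $\langle\cdot,\cdot\rangle$ is the Frobenius inner product. Then
$$\sum_{i\ne j}F_{ij}R_{ij}=4E_J\langle F_J,R_J\rangle,\qquad\|\Delta\|_{\rm off}=4E_J\|\Delta_J\|_1.$$

Let $\psi$ truncate singular values at one. It is the Frobenius projection onto the spectral unit ball, so it is odd and 1-Lipschitz. By (A.2) and Eckart–Young–Mirsky,
$$\operatorname{rank}\{\Delta_J-\psi(\Delta_J)\}\le\|\psi(\Delta_J)\|_F^2\le CD.$$
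Thus both the rank and the squared Frobenius norm of $R_J-\psi(\Delta_J)$ are at most $CD$, and so is its nuclear norm. Consequently,
$$|\langle F_J,R_J\rangle|\le C(\|E_1\|+\varepsilon)D+\tfrac14\lambda\|\Delta_J\|_1+\Xi_J,$$
where
$$\Xi_J=\sup_Q\big\{\langle F_J,\psi(Q)\rangle-\tfrac14\lambda\|Q\|_1-\varepsilon\|\psi(Q)\|_F^2\big\}.$$
Take $\xi_1=\varepsilon^{-1}\sum_iF_{ii}^2+4E_J\Xi_J$. It suffices to show that $E\Xi_J\le C/(\varepsilon N)$ for each $J$.

*The range $\|Q\|_F>p^3$.* The expression in braces is at most $\|F\|_F^2/(4\varepsilon)$. It can be positive only if $\|F\|_F>\lambda p^{5/2}/4$. Since $E\|F\|_F^4\le Cp^4/N^2$ and $\lambda^2\ge1/N$, this range contributes at most
$$CE\|F\|_F^4/(\varepsilon\lambda^2p^5)\le C/(\varepsilon N).$$

*The range $\|Q\|_F\le p^3$.* The supremum is a convex function of $F=\mathbf Y\mathbf Y^T/N-U$, where $\mathbf Y=U^{1/2}(Z_1,\dots,Z_n)$. Let $\mathbf Y'$ be an independent copy. By Jensen's inequality, the expected supremum does not decrease if $F$ is replaced by $(\mathbf Y\mathbf Y^T-\mathbf Y'\mathbf Y'^T)/N$. This matrix has the law of $(\mathbf Y'\mathbf Y^T+\mathbf Y\mathbf Y'^T)/N$. By convexity we may replace it in turn by $2\mathbf Y'\mathbf Y^T/N$.

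Given $\mathbf Y$, the resulting process is Gaussian. Its increments have standard deviation at most $\kappa\|Q-Q'\|_F$, where $\kappa=2\sqrt K\|\mathbf Y\|/N$. Also $\|\psi(Q)\|_F\ge p^{-3}\|Q\|_F$ in this range. For a standard normal matrix $\mathbf G$, the Sudakov–Fernique inequality bounds the expected supremum by
$$E\sup_Q\big\{\kappa\langle\mathbf G,Q\rangle-\tfrac14\lambda\|Q\|_1-\varepsilon p^{-6}\|Q\|_F^2\big\}\le\frac{p^8}{4\varepsilon}E(\kappa|g|-\lambda/4)_+^2,$$
where $g$ is standard normal and independent of $\kappa$.

Since $N\ge p$, we have $E\kappa^4\le C/N^2$ and $\Pr(\kappa>C/\sqrt N)\le e^{-16N}\le p^{-16}$. For large $C_0$, it follows that $\Pr(\kappa|g|>\lambda/4)\le3p^{-16}$. Cauchy–Schwarz bounds the last display by $C/(\varepsilon N)$. □

**Proof of Theorem 1.** Lemmas A.2 and A.3 also hold for $B$, with the roles of $p$ and $q$ exchanged. Fix $\varepsilon$ and $\gamma$ small, depending only on $K$, and work on $\mathcal E_\gamma$. If $\phi(A,B)\le\phi(A_0,B_0)$, then (A.1) and Lemmas A.1 and A.3 give
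$$cH\le G/2\le\xi+\Pi_1+\Pi_2.\tag{A.4}$$
Here $\xi=\xi_1/p+\xi_2/q=O_P\{1/(nq)\}$ does not depend on $(A,B)$,
$$\Pi_1=\frac\lambda p\big(\tfrac14\|\Delta\|_{\rm off}+\|A_0\|_{\rm off}-\|A\|_{\rm off}\big),$$
and $\Pi_2$ is the analogue for $B$.

The triangle inequality gives $\Pi_1\le2\lambda\|A_0\|_{\rm off}/p\le C\lambda\sqrt{s_1/p}$. Hence
$$H\le C\big(\xi+\lambda\sqrt{s_1/p}+\rho\sqrt{s_2/q}\big)=O_P(\delta_n^{1/2}).\tag{A.5}$$
In particular $X$ and $W$ are bounded on the sublevel set. That set is therefore compact, and a global minimizer exists.

Under (C1), Lemma A.2 and (A.2) give
$$\Pi_1\le C\lambda\sqrt{s_1H/p}+C\lambda d_1^{3/2}H=O(\sqrt{\delta_nH})+o(1)H.$$
The same holds for $\Pi_2$, so (A.4) yields $H=O_P(\delta_n)$.

Under (C2), we have $1+p/n\le2\sqrt q$, and (A.5) gives $(1+p/n)H=o_P(1)$. A net argument shows that, with probability at least $1-e^{-(n+p)}$, the supremum of $\sum_kb_ku^TZ_kv$ over unit vectors $b,u,v$ is at most $C\sqrt{n+p}$. On that event, every $w_{ij}$ is at most $C(1+p/n)$. At most $4qH$ of the $y_j$ are below $-1/2$. Thus, with probability tending to one,
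$$\frac1q\sum_{j:\,y_j\ge-1/2}w_{ij}\ge\frac12$$
for every $i$ and every pair in the sublevel set. Since $\varphi(x+y)\ge ce^x$ for $x>1$ and $y\ge-1/2$, we obtain $\sum_{x_i>1}e^{x_i}\le CpG$. Therefore $\|\Delta\|_F\le C(\sqrt{pH}+pG)$, and
$$\Pi_1\le2\lambda\sqrt{s_1}\|\Delta\|_F/p=O(\sqrt{\delta_nH})+o(1)G.$$
The same holds for $\Pi_2$, and (A.4) again yields $H=O_P(\delta_n)$.

Finally, the number of eigenvalues of $A$ above $2K$ is at most $\#\{i:x_i>\log2\}\le CD$. So $A^\wedge-A_0$ differs from $R$ by a matrix of rank at most $CD$. Since $\|A^\wedge-A_0\|\le2K$, Eckart–Young–Mirsky gives $\|A^\wedge-A_0\|_F^2\le CD$. The argument for $B^\wedge$ is the same. □

Two more lemmas are needed for Theorem 2. Let $[E]_\lambda$ be the Frobenius distance from $E$ to the set of matrices with zero diagonal and all entries in $[-\lambda,\lambda]$. It is a convex, 1-Lipschitz function of $E$. Part (a) below is a form of the argument in [11].

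**Lemma A.4.** *Let $S$ be positive definite and $A=\mathrm{gl}_\lambda(S)$. Let $\bar A$ have eigenvalues in a fixed compact subinterval of $(0,\infty)$, on which $c,C$ may depend.*

*(a) If $\bar A$ has at most $s$ nonzero off-diagonal entries and $\zeta=[S-\bar A^{-1}]_\lambda+\lambda\sqrt s\le c$, then $\|A-\bar A\|_F\le C\zeta$.*

*(b) If $\bar A=\mathrm{gl}_\lambda(\bar S)$ and $\|S-\bar S\|\le c$, then $A-\bar A=X_1+X_2$, where*
$$\|X_1\|_F\le C\|S-\bar S\|_F,\qquad X_2\succeq0,\qquad\operatorname{tr}X_2\le C\|S-\bar S\|_F^2.$$

**Proof.** Let $e_i$ be the eigenvalues of $\bar A^{-1/2}A\bar A^{-1/2}$, and put $\Lambda=\sum_i(e_i-1-\log e_i)$. Separating $e_i\le2$ from $e_i>2$ gives $A-\bar A=X_1+X_2$, with $X_2\succeq0$ and $\|X_1\|_F^2+\operatorname{tr}X_2\le C\Lambda$.

In (a), comparing the criterion at $A$ and at $\bar A$ gives
$$\Lambda\le2\zeta\|A-\bar A\|_F\le C\zeta(\sqrt\Lambda+\Lambda).$$
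In (b), the optimality condition at $\bar A$ shows that the criterion for $\bar S$ increases by at least $\Lambda$ from $\bar A$ to $A$. The criterion for $S$ does not increase. Hence
$$\Lambda\le\operatorname{tr}\{(\bar S-S)(A-\bar A)\}\le C\|S-\bar S\|_F\sqrt\Lambda+C\|S-\bar S\|\Lambda.$$
In each case, absorb the term linear in $\Lambda$ into the left side. □

We also use that $B\mapsto B/|B|^{1/q}$ is $C$-Lipschitz in Frobenius norm on matrices with eigenvalues in such an interval. Define
$$A^\circ=\alpha(B_0),\quad B^\circ=\beta\{T(A_0)\},\quad \tau=\operatorname{tr}(V)/q,\quad t=L(A_0,B^\circ),\quad t'=L(A^\circ,B_0).$$
Although $A^\circ$ and $B^\circ$ depend on the data, rotation invariance shows that they bias the next update only in scale. Equivariance is used for a related purpose in [6].

**Lemma A.5.** *Under the conditions of Theorem 2,*
$$[S(B_0)-U]_\lambda^2+[S(I)-\tau U]_\lambda^2+[S(B^\circ)-tU]_\lambda^2=O_P\{p/(nq)\},$$
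$$[T(A_0)-V]_\rho^2+[T(A^\circ)-t'V]_\rho^2=O_P\{q/(np)\}.$$

**Proof.** Suppose each entry of a $p\times p$ matrix $F$ is a centered Gaussian quadratic form with $\|Q\|_F\le C/\sqrt{nq}$ and $\|Q\|\le C/(nq)$. Since $nq\ge p$, the Hanson–Wright inequality and (B) give $EF_{ij}^4\le C/(nq)^2$ and $\Pr(|F_{ij}|>\lambda)\le2p^{-2}$. By Cauchy–Schwarz,
$$E[F]_\lambda^2\le Cp/(nq).\tag{A.6}$$
The analogous statement holds with $p,q,\lambda$ replaced by $q,p,\rho$. This covers the three terms with deterministic arguments. Lemma A.4(a) then gives
$$\|A^\circ-A_0\|_F^2=O_P(r_1),\qquad\|\mathrm{gl}_\rho\{T(A_0)\}-B_0\|_F^2+\|B^\circ-B_0\|_F^2=O_P(r_2).\tag{A.7}$$

Next put $m=nq$, $\mathbf Y=U^{1/2}(Z_1,\dots,Z_n)$ and $M=\mathbf Y^TA^\circ\mathbf Y$. Let $M_0$ be the traceless part of $M$. If $\nu_i$ is the $i$th column of $V^{1/2}$, then
$$\{T(A^\circ)-t'V\}_{ij}=\frac{\operatorname{tr}(M_0\Theta_{ij})}{np},\qquad\Theta_{ij}=I_n\otimes\frac{\nu_i\nu_j^T+\nu_j\nu_i^T}2.$$
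Since $A^\circ$ depends only on $\mathbf Y\mathbf Y^T$, the matrix $M$ has the same law as $OMO^T$ for an independent Haar orthogonal $O$. The invariant event $\|M\|\le Cm$ has probability tending to one, by (A.7). On it, $\|M_0\|\le Cm$ and $\|M_0\|_F\le Cm\sqrt p$, because $M$ has rank at most $p$.

We compare $O$ with a Gaussian matrix, as in [10]. Write a standard normal $m\times m$ matrix as $\mathbf G=OP$, where $P=(\mathbf G^T\mathbf G)^{1/2}$ is independent of $O$. On traceless symmetric matrices, the map $M_0\mapsto E(PM_0P)$ is self-adjoint and commutes with orthogonal conjugation. By irreducibility, it is multiplication by the scalar $c_m=E(P_{11}P_{22}+P_{12}^2)$. We have $E\operatorname{tr}P^2=m^2$ and $E\operatorname{tr}P^4\le3m^3$, so Hölder's inequality gives $(E\operatorname{tr}P)^2\ge m^3/3$. Therefore, for $m\ge6$,
$$c_m\ge\frac{(E\operatorname{tr}P)^2-m^2}{m(m-1)}\ge\frac m6.$$

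Given $M$, we have $OM_0O^T=E(\mathbf GM_0\mathbf G^T\mid O)/c_m$. By Jensen's inequality, replacing $OM_0O^T$ with $\mathbf GM_0\mathbf G^T/c_m$ does not decrease the expectation of $[\cdot]_\rho^2$. The entries then become centered Gaussian quadratic forms with $Q=(M_0\otimes\Theta_{ij})/(npc_m)$. These satisfy $\|Q\|_F\le C/\sqrt{np}$ and $\|Q\|\le C/(np)$, so the analogue of (A.6) applies.

Transposing the data and taking $m=np$ proves the claim for $S(B^\circ)$. □

**Proof of Theorem 2.** Fix a small $\varepsilon$, depending only on $K$. Put
$$\omega=\sqrt{p/q},\qquad\mathcal N=\{B:|B|=1,\ \|B-B_0\|_F\le\varepsilon\},\qquad\Gamma(B)=\beta[T\{\alpha(B)\}].$$
All statements below hold with probability tending to one. Since $p/(nq)\to0$, we may work on $\mathcal E_\varepsilon$. There $cI\preceq S(I)\preceq CI$, and for all symmetric $W,X$,
$$\|S(W)\|\le C\|W\|,\qquad\|S(W)\|_F\le C\omega\{|\operatorname{tr}(VW)|+\varepsilon\|W\|_F\},\qquad\|T(X)\|_F\le C\|X\|_F/\omega.\tag{A.8}$$

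*Step 1: contraction.* By (A.7) and Lemma A.4(b), $\mathrm{gl}_\rho(T)$ has eigenvalues in $[1/(2K),2K]$ on the set
$$\mathcal T=\{T\succ0:\|T-T(A_0)\|_F\le c\}.$$
A second application of Lemma A.4(b) shows that $\beta$ is $C$-Lipschitz on $\mathcal T$. These constants do not depend on $\varepsilon$.

Let $B,B'\in\mathcal N$ and $W=B-B'$. Since $|B|=|B'|$, the mean value theorem gives $\operatorname{tr}(\tilde B^{-1}W)=0$ for some $\tilde B$ on the segment between them. Hence
$$|\operatorname{tr}(VW)|\le C\max(\|B-B_0\|_F,\|B'-B_0\|_F)\,\|W\|_F.\tag{A.9}$$
This use of the determinant constraint comes from [12].

Call $B'$ *regular* if $\alpha(B')$ has eigenvalues in $[1/(2K),2K]$. For regular $B'$, (A.8), (A.9) and Lemma A.4(b) give
$$\alpha(B)-\alpha(B')=X_1+X_2,\quad\|X_1\|_F\le C\varepsilon\omega\|W\|_F,\quad X_2\succeq0,\quad\operatorname{tr}X_2\le C\varepsilon^2\omega^2\|W\|_F^2.\tag{A.10}$$
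By positivity, $\|T(X_2)\|_F\le\operatorname{tr}T(X_2)=\omega^{-2}\operatorname{tr}\{X_2S(I)\}$. It follows that
$$\|T\{\alpha(B)\}-T\{\alpha(B')\}\|_F\le C\varepsilon\|W\|_F.$$
By (A.7) and (A.8), $B_0$ is regular and $\|T(A^\circ)-T(A_0)\|_F=o_P(1)$. Thus $T\{\alpha(B)\}\in\mathcal T$ for every $B\in\mathcal N$. For small $\varepsilon$, we conclude that
$$\|\Gamma(B)-\Gamma(B')\|_F\le\tfrac12\|B-B'\|_F\qquad(B,B'\in\mathcal N,\ B'\text{ regular}).\tag{A.11}$$

*Step 2: a local minimizer and the rate for $B$.* By (A.7) and (A.8), $t'=1+o_P(1)$. Lemmas A.5 and A.4(a), the latter with $\bar A=B_0/t'$, give $\|\Gamma(B_0)-B_0\|_F^2=O_P(r_2)$. By (A.11), $\Gamma$ maps $\mathcal N$ into itself.

Let $(\hat A,\hat B)$ minimize $\phi$ over $\{A\succ0\}\times\mathcal N$. The minimum is attained because $S(B)\succeq cI$ on $\mathcal N$. Then $\hat A=\alpha(\hat B)$. The unique minimizer $\Gamma(\hat B)$ of $\phi(\hat A,\cdot)$ lies in $\mathcal N$, so it equals $\hat B$. Now (A.11) gives
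$$\|\hat B-B_0\|_F\le2\|\Gamma(B_0)-B_0\|_F=O_P(\sqrt{r_2}).$$
In particular, $\hat B$ is in the relative interior of $\mathcal N$, so $(\hat A,\hat B)$ is a local minimizer of (1).

*Step 3: the rate for $A$.* Put $r_*=r_1+pr_2^2/q^2$. Eventually $r_2\le1$ and $p\le nq$, so
$$\frac{pr_2}{q^2}=\frac{q+s_2\log q}{nq^2}\le\min\Big(\frac{1+\log q}n,\ \frac nq\Big)\le1.$$
Thus $r_*\to0$. Since $r_1\ge1/n$, we also have $r_*=O(r_1)$ when $s_2\log q=O(q^2)$.

Write
$$t=L(A_0,B_0)+q^{-1}\operatorname{tr}\{V(B^\circ-B_0)\}+q^{-1}\operatorname{tr}[\{T(A_0)-V\}(B^\circ-B_0)].$$
By (A.7), (A.9) and $E\|T(A_0)-V\|_F^2\le Cq^2/(np)$,
$$t-1=O_P\big\{(npq)^{-1/2}+r_2/q+\sqrt{r_2/(np)}\big\}.$$
Hence $p(t-1)^2=O_P(r_*)$. Lemmas A.5 and A.4(a), with $\bar A=A_0/t$, now give
$$\chi:=\|\alpha(B^\circ)-A_0\|_F=O_P(\sqrt{r_*}).$$
So $B^\circ$ is regular. By (A.11), (A.8) and the Lipschitz property of $\beta$,
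$$\|\hat B-B^\circ\|_F\le2\|\Gamma(B^\circ)-\beta\{T(A_0)\}\|_F\le C\chi/\omega.$$
Then (A.10) gives $\|\hat A-\alpha(B^\circ)\|_F\le C(\chi+\chi^2)$. This proves the rate for $\hat A$ and shows that $\hat B$ is regular.

*Step 4: the algorithm.* We have $1\le\tau\le K$. Lemmas A.5 and A.4(a) give $\|A^{(1)}-A_0/\tau\|_F=o_P(1)$. By (A.8),
$$[T(A^{(1)})-V/\tau]_\rho\le[T(A_0)-V]_\rho+o_P(1)=o_P(1).$$
Lemma A.4(a), with $\bar A=\tau B_0$, shows that $B^{(1)}\in\mathcal N$. The two convergence bounds follow from (A.11) and (A.10) with $B'=\hat B$.

*Step 5: global optimality.* Assume (C). By Theorem 1, global minimizers $(A,B)$ exist, and they satisfy
$$D(B,B_0)=O_P(q\delta_n)=O_P(r_1+r_2)=o_P(1)$$
uniformly. Thus every such $B$ lies in $\mathcal N$. It also satisfies $A=\alpha(B)$ and $B=\Gamma(B)$. Applying (A.11) with $B'=\hat B$ gives $(A,B)=(\hat A,\hat B)$. □

**Proof of Theorem 3.** Let $P$ be the projection onto the span of the first columns of $Y_1,\dots,Y_n$. It has rank $n$ almost surely. Put $\mu=1/(\lambda\sqrt n)$, which tends to infinity, and
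$$A_*=\mu(I-P)+\mu^{1-q}P,\qquad B_*=\operatorname{diag}(\mu^{q-1},\mu^{-1},\dots,\mu^{-1}).$$
Treating the first columns and the other columns separately gives $L(A_*,B_*)\le L(I,I)=O_P(1)$. Also $\|A_*\|_{\rm off}\le\mu\|P\|_1\le\mu p\sqrt n$ and $\log|A_*|=(p-nq)\log\mu$. Therefore
$$\phi(A_*,B_*)\le O_P(1)-\eta\log\mu.$$
Since $\phi(A,B)\ge-p^{-1}\log|A|$, any global minimizer has $|A|^{1/p}\to\infty$ in probability. The first two claims follow from $h(x)\ge x-1$ and $\|A\|_F\ge\sqrt p\,|A|^{1/p}$.

Optimality under rescaling of $A$ gives $L(A,B)\le1$. Hence $\lambda_{\min}(B\otimes A)\le1/L(I,I)=O_P(1)$, whereas $\lambda_{\max}(B\otimes A)\ge|A|^{1/p}$. □

**Proof of Theorem 4.** We use a standard testing argument. Take $B_0=I$, so that the data are $N=nq$ independent vectors.

For symmetric traceless $\Omega$ with $\|\theta\Omega\|\le1/4$, put $A_\Omega=(I+\theta\Omega)/|I+\theta\Omega|^{1/p}$. These matrices satisfy (A) and have determinant one. Since $pA_\Omega/\operatorname{tr}A_\Omega=I+\theta\Omega$, we have $\|A_\Omega-A_{\Omega'}\|_F\asymp\theta\|\Omega-\Omega'\|_F$. The Kullback–Leibler divergence between the two laws is at most $CN\theta^2\|\Omega-\Omega'\|_F^2$.

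Suppose a family of $e^\ell\ge2$ such matrices has all pairwise squared Frobenius distances of order $f$. Take $\theta^2=c\ell/(Nf)$ with $c$ small. Fano's inequality, or the two-point bound for a family of two, gives a lower bound of order $\ell/N$ [14, Theorems 2.2 and 2.5].

First take diagonal $\Omega$ whose entries come in pairs $\pm(1,-1)$, with a final zero if $p$ is odd. The Varshamov–Gilbert bound gives a family with $\ell\asymp f\asymp p$, and hence the term $p/N$. This suffices unless $s_1\log p$ exceeds a large multiple of $p$, in which case $p$ and $s_1$ are both large.

In that case put
$$u=\lceil s_1/p\rceil\le d_1,\qquad v=\lfloor p/(2u)\rfloor\ge p^{\eta/2},\qquad g=\lfloor s_1/(4u^2)\rfloor\le v.$$
Form $u$ left groups and $u$ right groups, each of $v$ vertices. For every pair of a left and a right group, match the first $g$ left vertices injectively into the right group. Each resulting graph has degree at most $u$ and $b=u^2g$ edges, where $cs_1\le b\le s_1/4$.

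There are at least $v^{b/2}$ such graphs. At most $2^bv^{b/4}$ of them differ from a given one in $b/4$ or fewer assignments. Greedy selection therefore gives adjacency matrices with $f\asymp s_1$ and $\ell\asymp s_1\log p$, with constants depending on $\eta$. Here $\theta^2\asymp\log p/N$, and (C) ensures that $\|\theta\Omega\|\le\theta\min(d_1,\sqrt{s_1})\to0$. This gives the term $s_1\log p/N$.

For $B_0$, take $A_0=I$ and $N=np$. □
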